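# Sequential Rationality from Approximate Value Functions in Zero-Sum Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect information, a uniformly accurate value function lets search play well in every position. With imperfect information, the known guarantees for inexact value functions bound exploitability, which barely constrains play at unlikely information sets. We study the stronger guarantee in finite two-player zero-sum games with perfect recall.

Suppose that at every leaf information set, the value function is within $\delta$ of the values of an exact, or exponentially precise, equilibrium of the subgames. We give a depth-limited variant of counterfactual regret minimization that makes polynomially many calls and returns the trunk of an $\varepsilon$-sequential equilibrium, provided that $\delta$ is at most a small constant times $\varepsilon/L$. Here $2^{-L}$ is a lower bound on leaf probabilities under trembles. The rest of the equilibrium can be recovered by exact linear programming, one subgame at a time. We also show that values of merely near-optimal continuations do not suffice.

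Finally, we prove that the guarantee does not extend to online search. There are games with three histories per public state and exponentially small value error in which an agent with query access to payoffs and values needs exponentially many queries, in the depth, to be approximately sequentially rational.

## 1. Introduction

In a perfect-information game, minimax search with leaf error $\delta$ loses at most $2\delta$ in every position above the depth limit. Repeating the search after each move extends the guarantee to the whole game, with loss proportional to $\delta$ times the depth. It does not matter how a position arose. In particular, the agent takes advantage of its opponent's mistakes.

For imperfect-information games, Kovařík et al. [1] distinguish reachably, counterfactually, and universally optimal value functions. They prove that the second kind enables depth-limited counterfactual regret minimization (DL-CFR) to find a Nash equilibrium. The third kind is the one that generalizes minimax values, and they leave open what it enables beyond minimax. The natural candidate is sequential equilibrium [7], which requires good play at every information set.

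For exact values, one could force small trembles and solve to very high precision. The difficulty comes from errors. Value error $\delta$ leads to exploitability proportional to $\delta$ [2–5]. At an information set of probability $P$, this bounds the loss only by $O(\delta/P)$, and $P$ can be exponentially small in the depth. The values themselves are also unstable. A payoff change of size $\delta$ can flip the choice at a likely information set, and this can move the values at an unlikely one by a constant.

### 1.1 Outline and Contributions

After the background in **Section 2**, we present three results in **Section 3**.

1. At a single depth limit, a uniformly accurate value function enables sequential equilibrium (Theorem 1). The factor $1/P$ above is replaced by $O(\log(1/P_{\min}))$, and the number of calls does not depend on the game below the limit.
2. The value function must approximate precisely solved subgames. Values of continuations that are nearly optimal at every information set can be insufficient for every algorithm (Theorem 2).
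3. For online search with query access to payoffs and values, sequential rationality can require exponentially many queries, even under exponentially small value error (Theorem 3).

**Section 4** discusses related work. The proofs are in **Appendix A**.

### 1.2 Novelty of the Theoretical Contribution

To our knowledge, all three theorems are new. The algorithm builds on CFR [8] and its version with probability floors [10]. Accumulating penalties around successive approximate solutions is an idea from the Borwein–Preiss variational principle [13] and from recursive regularization [14]. Our contribution is a penalty, together with a matching choice of floors, that absorbs value errors at every scale of reach probability.

## 2. Extensive-Form Games

We use the model of [1]. The game $G$ is finite, two-player, and zero-sum, with perfect recall and positive chance probabilities. Player 1 maximizes and player 2 minimizes a payoff $u\in[0,1]$. All values are expressed in terms of $u$.

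Each player's information sets (**infosets**) partition all histories, and no infoset contains both a history and a proper extension of it. **Public states** form a partition that is coarser than both players' partitions.

A **trunk** is a set of non-terminal histories closed under parents and public states. Its set of leaves $Z$ is a union of public states. The leaves and their descendants form the **bottom**. A leaf $h$ lies in one infoset $I_p(h)$ of each player $p$.

We write a trunk profile as $z=(x,y)$ in sequence form [12], and $z(I,a)$ for its action probabilities. Leaf $h$ has probability
$$\mu_z(h)=c_hx_hy_h,$$
where the factors belong to chance and the two players. The probability of reaching $I$ is $P^z(I)$.

Fixing $z$ in the trunk gives the **value-solving subgame** $G(z)$, whose value we denote by $U(x,y)$. Bottom strategies $\xi,\zeta$ give each leaf an expected payoff $v^{\xi,\zeta}(h)$. For the extension $\sigma=(z,\xi,\zeta)$, the infoset value $V^\sigma(I)$ is the expected payoff conditional on $I$. The **gap** of the extension is the sum of what the two players can gain in $G(z)$ by best responding.

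**Definition 2.1 (Approximate sequential equilibrium).** Consider a profile and beliefs that are jointly a limit of fully mixed profiles and their Bayes beliefs. They form an **$\varepsilon$-sequential equilibrium** if, conditional on any infoset, its owner cannot gain more than $\varepsilon$ by changing their whole continuation strategy.

## 3. Theory

We first specify how value errors are measured (Section 3.1). We then give the algorithm (Section 3.2), show why its assumption is needed (Section 3.3), and turn to online play (Section 3.4). Table 1 summarizes the results.

| Guarantee | One depth limit | Online search |
|---|---|---|
| Subgame perfection (perfect information) | loss $2\delta$ | loss $O(\delta\cdot\text{depth})$ |
| Exploitability | linear in $\delta$ [2] | linear in $\delta$ [3–5] |
| Sequential rationality | loss $\varepsilon$ if $\delta\lesssim\varepsilon/L$ (Theorem 1) | can need exponentially many queries (Theorem 3) |

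*Table 1: What is enabled by a value function within $\delta$ of exact equilibrium values.*

### 3.1 Measuring Value Errors

A **value function** $\mathbf V$ takes a fully mixed trunk profile and returns a number in $[0,1]$ for every leaf infoset of both players.

**Definition 3.1 (Uniform accuracy).** $\mathbf V$ is **$(\delta,\gamma)$-accurate** if every fully mixed $z$ has an extension $\sigma$ with gap at most $\gamma$ such that
$$|\mathbf V^z(I)-V^\sigma(I)|\le\delta\quad\text{for every leaf infoset } I.$$

One can think of $\delta$ as the network's error and of $\gamma$ as the error of the solver that produced its targets. A universally optimal value function in the sense of [1] is $(0,0)$-accurate. The extension and the errors may depend on $z$ adversarially, so equilibrium values need not be unique.

The error is deliberately not weighted by reach probabilities. A weighted bound would allow $\mathbf V$ to ignore a sufficiently unlikely decision altogether.

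### 3.2 Enabling Sequential Equilibria

Let $n$ be the number of decision infosets in the trunk. Let $A\ge2$ bound the number of actions in each, and let $H\ge1$ bound the number of decisions on a trunk path. Put $c_{\min}=\min_{h\in Z}c_h$. For $\varepsilon\in(0,1)$, define
$$\eta=\frac{\varepsilon}{8HA},\qquad \pi=c_{\min}\eta^H,\qquad L=\lceil\log_2(1/\pi)\rceil .$$
In this section and in Appendices A.1–A.3, all trunk profiles give every action probability at least $\eta$. They form a convex set in sequence form, and they reach every leaf with probability at least $\pi$.

**Theorem 1 (Depth-limited sequential equilibrium).** *Let $\mathbf V$ be $(\delta,\gamma)$-accurate, where*
$$\delta\le\frac{\varepsilon}{32000\,L},\qquad\gamma\le2^{-13L}.$$
*There is a deterministic algorithm that uses only the trunk and $O(n^4A^3L^3/\varepsilon^2)$ calls to $\mathbf V$, and returns a trunk profile together with one number per leaf infoset.*

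*The profile extends to a fully mixed $\varepsilon$-sequential equilibrium of $G$. Given the output, the extension can be computed separately below each leaf public state, by exactly solving a linear program of size polynomial in that subgame.*

We have not optimized the constants or the polynomial. In exact arithmetic, each call is accompanied by $O(L)$ passes over the trunk.

The tolerance for $\delta$ is optimal up to a factor $O(L)$. Indeed, if two actions have payoffs $\frac12\pm\delta$ and both are reported as $\frac12$, any strategy loses at least $\delta$ for one assignment of the signs.

**The penalty.** Value errors matter only to the extent that a player moves probability between leaves. We therefore charge the players for such movement. Let TV denote total variation distance, and set
$$D_1(x',x\mid y)=\mathrm{TV}(\mu_{x',y},\mu_{x,y})=\sum_hc_hy_h(x'_h-x_h)_+ .$$
Define $D_2(y',y\mid x)$ symmetrically, and let
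$$N(z'\mid z)=D_1(x',x\mid y)+D_2(y',y\mid x).$$
For fixed $z$, this is a seminorm of $z'-z$. The penalty with **anchor** $o=(x^o,y^o)$ is
$$R_o(x,y)=-D_1(x,x^o\mid y)+D_2(y,y^o\mid x).$$
It is concave in $x$ and convex in $y$.

**Definition 3.2 (Anchored DL-CFR).** Set
$$K=12L,\qquad\lambda=\frac{\varepsilon}{32L},\qquad r_k=\frac{2^{1-k}}{\lambda},\qquad T=\left\lceil(1280\,n^2A^{3/2}/\lambda)^2\right\rceil .$$
Let $z^0$ be the uniform profile. Phase $k=0,\dots,K$ proceeds as follows.

1. Define the floors and the remaining free probability by
$$\ell(I,a)=\max\left\{\eta,\ z^k(I,a)-\frac{20r_k}{P^{z^k}(I)}\right\},\qquad\alpha_I=1-\sum_a\ell(I,a).$$
2. Start a new instance of regret matching [9] at each decision infoset. In iteration $t=1,\dots,T$, it proposes a distribution $w_t(I)$. Play $z_t(I)=\ell(I)+\alpha_Iw_t(I)$.
3. In that iteration, call $\mathbf V$ at $z_t=(x,y)$ and form the leaf payoffs
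$$g^1_h=\mathbf V^{z_t}(I_1(h))+\lambda\sum_{j\le k}\left[(1-y^j_h/y_h)_+-\mathbf 1\{x_h>x^j_h\}\right],$$
$$g^2_h=\mathbf V^{z_t}(I_2(h))-\lambda\sum_{j\le k}\left[(1-x^j_h/x_h)_+-\mathbf 1\{y_h>y^j_h\}\right].$$
Back them up under $z_t$ and pass the counterfactual action values to regret matching. Player 1 maximizes $g^1$ and player 2 minimizes $g^2$.
4. After $T$ iterations, let $z^{k+1}$ be the sequence-form average of $z_1,\dots,z_T$.

The output is $z^K$ and the average $\bar V$ of the answers of $\mathbf V$ in phase $K$.

Phase $k$ works on the penalized game $U_k=U+\lambda\sum_{j\le k}R_{z^j}$. The players' combined gain from deviating unilaterally from $z$ to $z'$ is
$$\Gamma_k(z'\mid z)=U_k(x',y)-U_k(x,y').$$

**Proposition 3.3 (Halving the scale).** *Under the assumptions of Theorem 1, for every $k\le K$ and every $z$,*
$$\Gamma_k(z\mid z^k)\le\tfrac\lambda2\left(r_k-N(z\mid z^k)\right).$$
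*Moreover, the iterates of phase $k$ satisfy $\frac1T\sum_tN(z_t\mid z^k)\le2r_k$.*

The iterates thus move only $O(r_k)$ probability on average, so the value errors cost $O(\lambda r_k)$. The precision doubles in each phase although $\delta$ stays fixed. Meanwhile, the penalties distort conditional payoffs by only $O(\lambda K)$ in total.

**Definition 3.4 (Completion game).** Let $\mu=\mu_{z^K}$ and $\tau=40HAr_K/\pi$. Give every bottom action the floor $\tau/(A'H')$, where $A'$ and $H'$ are positive bounds on the number of actions and the number of decisions per path in the bottom. Imposing this floor on a strategy changes expected payoffs by at most $\tau$.

Player 1 chooses a bottom strategy $\xi$ and a multiplier $\phi_I\in[0,2]$ for each of their leaf infosets $I$. Player 2 similarly chooses $\zeta$ and multipliers $\psi_J$. The payoff is
$$
\begin{aligned}
\Phi={}&\sum_h\mu(h)\,\phi_{I_1(h)}\psi_{I_2(h)}\,v^{\xi,\zeta}(h)\\
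&-\sum_I\mu(I)\left[(\phi_I-1)\bar V(I)+\lambda|\phi_I-1|\right]\\
&-\sum_J\mu(J)\left[(\psi_J-1)\bar V(J)-\lambda|\psi_J-1|\right].
\end{aligned}
$$

Use the multipliers as the root masses of the sequence form. Then $\Phi$ is bilinear apart from the absolute values, which are concave for player 1 and convex for player 2. It also splits over leaf public states. A saddle point therefore exists and can be found by one linear program per subgame [12]. We prove that the bottom strategies of any saddle point give the extension in Theorem 1.

### 3.3 Nearly Optimal Targets Are Not Enough

There is another natural way to relax universal optimality: report the exact values of an extension that is *nearly* optimal at every infoset. This would suffice for an approximate Nash equilibrium [2]. It does not suffice here.

**Theorem 2 (Precise targets are necessary).** *There is a constant $\varepsilon_0>0$ with the following property. For every $\kappa\in(0,\varepsilon_0]$, there are two games of constant size with the same trunk and $c_{\min}=\Theta(\kappa^3)$, and a single value function $\mathbf V$, such that:*

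1. *In both games, $\mathbf V$ is $(0,\kappa)$-accurate. Each answer comes from an extension in which no player can gain more than $\kappa$ at any bottom infoset.*
2. *No trunk profile extends to an $\varepsilon_0$-sequential equilibrium in both games.*

An algorithm that sees only the trunk and $\mathbf V$ must therefore fail in one of the games with probability at least $\frac12$, however many calls it makes. Here $L=3\log_2(1/\kappa)+O(1)$. So the condition on $\gamma$ in Theorem 1 cannot be relaxed to $\gamma\le2^{-L/4}$.

### 3.4 Online Search

The completion in Theorem 1 solves a subgame exactly. When subgames are too large for that, one would like to search again with a deeper limit, as in continual re-solving [3]. We show that no efficient procedure of this kind works in general.

An **online agent** is a randomized algorithm that plays as player 1. It knows the tree, the infosets, the chance probabilities, and the family from which the game is drawn. Its computation and memory are unrestricted. It learns about payoffs through two kinds of queries:

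- the exact payoff of any terminal history;
- the infoset values at any public state, under any positive distribution on its histories.

The value function has **error $\delta$** if each answer is within $\delta$ of the infoset values of an exact equilibrium of the queried subgame. We count all queries made before and during a play.

**Theorem 3 (Online sequential rationality is hard).** *For every even $m\ge20$, there is a family of games on a common tree of depth $2m+5$, with at most two actions per node and three histories per public state. Each game comes with a value function of error $2^{-m/2}$.*

*For every online agent that makes at most $2^{m/2}/100$ queries, there is a game in the family in which the agent's strategy is not part of any $\frac1{50}$-sequential equilibrium.*

**Example 3.5 (The family).** Let $M=2^m$, $\kappa=1/(4M)$, and $\nu=1/(2M^2)$. Identify the grid $\mathcal S=\{0,\frac1M,\dots,\frac{M-1}M\}$ with the $m$-bit strings. The payoffs depend on a secret route $w^*\in\{0,1\}^m$ and a secret number $s^*\in\mathcal S$. Strings are announced publicly, one bit at a time.

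1. Chance privately makes player 1 *rare* with probability $M^{-5}$, and *common* otherwise.
2. A route $w\in\{0,1\}^m$ is announced. A rare player 1 chooses it. Otherwise it is chosen by fair coins. Player 2 sees only the bits.
3. A common player 1 secretly chooses $b\in\{0,1\}$.
4. If player 1 is common, then with probability $1-\kappa$ the game ends in a public lottery. Chance announces a uniform $e\in\mathcal S$, and player 2 picks a sign $\chi$. The payoff is $\frac12+\frac12\chi\,(b-s^*)\,\mathbf 1\{e=s^*\}$.
5. If there is no lottery, player 2 announces $s\in\mathcal S$. If player 1 is common, the game then ends with probability $1-\nu$, with payoff $(s-b)^2$.
6. If the game continues, player 2 picks $d\in\{0,1\}$. If $d=0$ or $s=s^*$, the payoff is 1 for the common type and 0 for the rare type. Otherwise, it is 0 for the common type and $\mathbf 1\{w=w^*\}$ for the rare type.

Dummy moves keep the timing of the two types equal.

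In exact equilibrium, the lottery makes the common type play $b=1$ with probability $s^*$. Player 2 then announces $s^*$, and the rare type earns nothing on any route. The value function can therefore truthfully report that all routes are equal. A tiny value error hides $s^*$, however. If the agent uses a substantially different probability, the route $w^*$ becomes valuable, and the agent has no way to find it.

For large $m$, Theorem 1 applies to every trunk of these games with $\varepsilon=\frac1{50}$, since $L=O(m\log m)$. The obstacle lies in making the searches at different depths agree. It is caused by the error: one exact query at the start of the lottery, with almost all weight on $b=1$, would reveal $s^*$.

## 4. Discussion

### 4.1 Related Work

CFR-D [2], DeepStack [3], ReBeL [4], and Student of Games [5] relate inexact subgame values to exploitability. Šustr et al. [22] show that locally plausible searches can combine into an exploitable strategy. Theorem 3 gives an obstruction of this kind for sequential rationality, and it applies to every agent in the query model.

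Given the full game, exact refinements can be computed by linear programming [17, 18]. Iterative approaches include CFR with probability floors [10], regularized methods with decreasing trembles [19, 20], and a CFR variant for perfect Bayesian equilibria [21]. These methods assume access to the true payoffs. In our setting, the objective $U$ is non-smooth, and the feedback has persistent errors that can far exceed the probabilities of the infosets being solved.

The closest work on refinements in search is by Kubíček, Lisý, and Sandholm [6]. They add trembles at the auxiliary infosets of re-solving gadgets and find substantial empirical gains. Their solution concept is deliberately weaker than sequential equilibrium.

Our completion game is a two-sided relative of the gadget in [2]. Paying each player's penalty to the opponent, so that the game stays zero-sum, also appears in [15]. The geometrically weighted types in Theorem 2 follow the pattern of Rubinstein's electronic mail game [16].

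### 4.2 Conclusion

At one depth limit, a value function that uniformly approximates precisely solved subgames recovers the perfect-information guarantee up to a factor $O(L)$. In online search, the corresponding guarantee can require exponentially many queries. It remains open whether polynomially many calls can remove the factor $L$, and which natural classes of games admit efficient sequentially rational search.

## Appendix A. Proofs

The parameters of Section 3.2 satisfy $L\ge4$, $\pi\ge2^{-L}$, $HA\le2^L/8$, and $\varepsilon\ge16\cdot2^{-L}$. Hence $\lambda\ge2^{-2L}$ and $\tau/(\lambda^2\pi)\le10\cdot2^{-3L}$. With the assumptions of Theorem 1, this gives
$$\delta+\frac\gamma\pi\le\frac\lambda{500},\qquad\gamma\le\frac{\lambda r_K}{16},\qquad r_K\le\tau\le\frac{\lambda^2\pi}{100},\qquad(K+1)\lambda\le\frac12.\tag{1}$$

### A.1 Distances

**Lemma A.1.** *For all trunk profiles $o,z,z'$:*

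- *(a)* $\mathrm{TV}(\mu_{z'},\mu_z)\le N(z'\mid z)$.
- *(b)* $N(z'\mid z)\le N(z'\mid o)+3N(z\mid o)$.
- *(c)* $P^o(I)\,|z(I,a)-o(I,a)|\le N(z\mid o)$ *for every trunk decision $(I,a)$.*

*Proof.* (a) For $s,t\ge0$ we have $(1-st)_+\le(1-s)_++(1-t)_+$. Apply this with $s=x'_h/x_h$ and $t=y'_h/y_h$, and take the expectation under $\mu_z$.

(b) The triangle inequality through $\mu_o$, followed by (a), gives
$$D_1(x',x\mid y)\le D_1(x',x^o\mid y^o)+D_2(y,y^o\mid x^o)+N(z\mid o).$$
Add the symmetric inequality for $D_2(y',y\mid x)$.

(c) Suppose that $I$ belongs to player 1. The function
$$f=\mathbf 1\{a\text{ is taken at }I\}-z(I,a)\,\mathbf 1\{I\text{ is reached}\}$$
takes values in an interval of length one. Its mean is zero under $\mu_{x,y^o}$ and $P^o(I)(o(I,a)-z(I,a))$ under $\mu_o$. These means differ by at most $D_1(x,x^o\mid y^o)$. The case of player 2 is symmetric. ∎

### A.2 One Phase

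The function $U$ is concave in $x$ and convex in $y$ [11]. Indeed, against a fixed $\zeta$, player 1 optimizes separately below each leaf infoset. The best-response payoff is thus linear in $x$, and $U$ is the minimum of these linear functions. The argument for $y$ is symmetric.

Consequently, $\Gamma_k(z'\mid z)$ is concave in $z'$ and convex in $z$. The definitions also give
$$\Gamma_k(z'\mid z)=-\Gamma_k(z\mid z'),\qquad\Gamma_k(z\mid z^k)=\Gamma_{k-1}(z\mid z^k)-\lambda N(z\mid z^k),\tag{2}$$
where $U_{-1}=U$.

Fix a phase $k$ and write $o=z^k$ and $r=r_k$. We use $\mathbb E_t$ for the average over its iterations. For iteration $t$, with $z_t=(x,y)$, define the linear function
$$\Lambda_t(z')=\sum_hc_hx'_hy_hg^1_h-\sum_hc_hx_hy'_hg^2_h .$$

**Lemma A.2 (Errors scale with movement).** *For every $z'$,*
$$\Gamma_k(z'\mid z_t)\le\Lambda_t(z')-\Lambda_t(z_t)+\tfrac{\lambda}{250}N(z'\mid z_t)+\gamma .$$

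*Proof.* Let $\sigma=(z_t,\xi_t,\zeta_t)$ be the extension from Definition 3.1. Let $a_t(I)$ be player 1's best-response value against $\zeta_t$ at a leaf infoset $I$. Let $b_t(J)$ be player 2's best-response value against $\xi_t$ at $J$.

The gap of $\sigma$ is the sum of the nonnegative terms $\mu_{z_t}(I)(a_t(I)-V^\sigma(I))$ and $\mu_{z_t}(J)(V^\sigma(J)-b_t(J))$. Every leaf has probability at least $\pi$, so (1) yields
$$|a_t-\mathbf V^{z_t}|,\ |b_t-\mathbf V^{z_t}|\le\frac\lambda{500},\qquad\sum_h\mu_{z_t}(h)\left[a_t(I_1(h))-b_t(I_2(h))\right]\le\gamma.\tag{3}$$

A player's beliefs do not depend on their own strategy. Therefore
$$U(x',y)\le\sum_hc_hx'_hy_h\,a_t(I_1(h)),\qquad U(x,y')\ge\sum_hc_hx_hy'_h\,b_t(I_2(h)).$$
Subtracting and using (3), we get
$$U(x',y)-U(x,y')\le\sum_hc_h(x'_h-x_h)y_h\,a_t(I_1(h))-\sum_hc_hx_h(y'_h-y_h)\,b_t(I_2(h))+\gamma .$$
Since $\sum_hc_hy_h|x'_h-x_h|=2D_1(x',x\mid y)$, and similarly for player 2, replacing $a_t$ and $b_t$ by $\mathbf V^{z_t}$ costs at most $\frac\lambda{250}N(z'\mid z_t)$.

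Finally, the $j$-th bracket in $g^1_h$, multiplied by $c_hy_h$, is a supergradient of $R_{z^j}$ in $x$. The $j$-th bracket in $g^2_h$, multiplied by $-c_hx_h$, is a subgradient in $y$. Adding the corresponding inequalities proves the lemma. ∎

**Lemma A.3 (Regret scales with the radius).** *If $N(z'\mid o)\le20r$, then*
$$\mathbb E_t[\Lambda_t(z')-\Lambda_t(z_t)]\le\lambda r/16 .$$

*Proof.* Put $\rho=20r$, and let $B$ be the set of profiles obeying the floors $\ell$. It is a product of two strategy sets. It contains $o$ and every $z_t$, and it contains $z'$ by Lemma A.1(c). The definition of $\ell$ gives
$$\alpha_I\le\min\{1,\ A\rho/P^o(I)\}.$$

For $z\in B$, the distributions $z(I)$ and $o(I)$ are within total variation $\alpha_I$. Couple the two plays until they first differ. This gives
$$\mathrm{TV}(\mu_z,\mu_o)\le\sum_IP^o(I)\alpha_I\le nA\rho,$$
and hence
$$\alpha_IP^z(I)\le A\rho+nA\rho\le2nA\rho.\tag{4}$$

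Write $z'(I)=\ell(I)+\alpha_Iw'(I)$. Let $Q_t(I)$ be the vector of counterfactual action values in iteration $t$. By the CFR decomposition [8, 10], player 1's part of $\sum_t[\Lambda_t(z')-\Lambda_t(z_t)]$ equals
$$\sum_Ix'(I)\,\alpha_I\sum_t\langle w'(I)-w_t(I),\,Q_t(I)\rangle,$$
where $x'(I)$ is player 1's own reach probability.

The regret of regret matching is at most $(\sum_t\|e_t\|_2^2)^{1/2}$, where $e_t$ is the instantaneous regret vector. This holds because $e_t$ is orthogonal to the positive part of the regret accumulated before time $t$.

By (1), the leaf payoffs lie in $[-\frac12,\frac32]$. So each coordinate of $x'(I)e_t$ has absolute value at most $2P^{(x',y_t)}(I)$. Since $(x',y_t)\in B$, inequality (4) bounds the term for $I$ by $4nA\rho\sqrt{AT}$.

The same bound holds for player 2. Summing over all $n$ infosets and dividing by $T$ gives $80n^2A^{3/2}r/\sqrt T\le\lambda r/16$. ∎

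*Proof of Proposition 3.3.* For $k=0$, the first claim follows from (2), since $U\in[0,1]$ and $\lambda r_0/2=1$.

Assume that it holds for $k$, and put $\bar N=\mathbb E_tN(z_t\mid o)$. Lemmas A.1(b), A.2, and A.3, together with (1), show that
$$\mathbb E_t\Gamma_k(z'\mid z_t)\le\frac{\lambda r}8+\frac\lambda{250}\left(N(z'\mid o)+3\bar N\right)\quad\text{whenever }N(z'\mid o)\le20r.\tag{5}$$
For $z'=o$, the left side is at least $\frac\lambda2(\bar N-r)$, by (2) and the induction hypothesis. Rearranging gives $\bar N\le2r$, which is the second claim.

Let $\bar z=z^{k+1}$. Convexity gives $N(\bar z\mid o)\le2r$, so Lemma A.1(b) gives $N(o\mid\bar z)\le6r$.

Suppose first that $N(z'\mid\bar z)\le r$. By Lemma A.1(b), $N(z'\mid o)\le19r$. Convexity of $\Gamma_k(z'\mid\cdot)$ and (5) then give
$$\Gamma_k(z'\mid\bar z)\le\lambda r\left(\tfrac18+\tfrac{25}{250}\right)\le\lambda r/4 .$$

Suppose next that $s=N(z'\mid\bar z)>r$. Apply the last bound to $\bar z+\frac rs(z'-\bar z)$. Since $\Gamma_k(\cdot\mid\bar z)$ is concave and vanishes at $\bar z$, we obtain $\Gamma_k(z'\mid\bar z)\le\lambda s/4$.

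In both cases, (2) yields
$$\Gamma_{k+1}(z'\mid\bar z)\le\tfrac\lambda4\left(r+N(z'\mid\bar z)\right)-\lambda N(z'\mid\bar z)\le\tfrac\lambda2\left(r_{k+1}-N(z'\mid\bar z)\right).\qquad∎$$

### A.3 Proof of Theorem 1

The algorithm makes $(K+1)T=O(n^4A^3L^3/\varepsilon^2)$ calls.

Consider phase $K$, with $o=z^K$, $r=r_K$, and $\mu=\mu_o$. Let $(\phi,\xi;\psi,\zeta)$ be a saddle point of $\Phi$. The profile $\sigma=(o,\xi,\zeta)$ is fully mixed. We bound player 1's gains under its Bayes beliefs. The argument for player 2 is symmetric.

We have $|z_t(I,a)-o(I,a)|\le\alpha_I\le20Ar/P^o(I)$ and $P^o(I)\,o(I,a)\ge\pi$. So each action probability of $z_t$ is within a factor $1\pm\tau/(2H)$ of that of $o$. Multiplying along a path gives
$$\frac{x_{t,h}}{x^o_h},\quad\frac{y_{t,h}}{y^o_h},\quad\frac{\mu_{z_t}(h)}{\mu(h)}\ \in\ [1-\tau,1+\tau].\tag{6}$$

**Step 1: the multipliers are close to one.** Let $\bar a=\mathbb E_ta_t$ and $\bar b=\mathbb E_tb_t$. By (3), both are within $\lambda/500$ of $\bar V$. By (3) and (6),
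$$\sum_I\mu(I)\bar a(I)-\sum_J\mu(J)\bar b(J)\le\gamma+\tau\le2\tau .$$

Let $\bar\zeta$ be the behavioral form of the uniform mixture of the $\zeta_t$, with the bottom floor imposed. By (6), player 1's value against $\bar\zeta$ at $I$, under $\mu$, is at most $\bar a(I)+2\tau$. Define $\bar\xi$ symmetrically. Since the multipliers are at most 2,
$$\Phi(\phi,\xi;\mathbf 1,\bar\zeta)\le\sum_I\mu(I)\left[\bar a(I)+4\tau-\tfrac\lambda2|\phi_I-1|\right],$$
$$\Phi(\mathbf 1,\bar\xi;\psi,\zeta)\ge\sum_J\mu(J)\left[\bar b(J)-4\tau+\tfrac\lambda2|\psi_J-1|\right].$$
At a saddle point, the second left side is at most the first. Thus
$$\sum_I\mu(I)|\phi_I-1|+\sum_J\mu(J)|\psi_J-1|\le20\tau/\lambda .$$
By (1), every multiplier is within $20\tau/(\lambda\pi)\le\lambda/5$ of one.

**Step 2: the bottom.** The multipliers are positive, so every bottom infoset has positive weight in $\Phi$. At each of player 1's bottom infosets, $\xi$ is therefore optimal among strategies obeying the floor, for the beliefs induced by the leaf weights $\mu(h)\psi_{I_2(h)}$.

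Replacing these weights by $\mu(h)$ changes each belief by at most $2\lambda/5$ in total variation. Removing the floor gains at most $\tau$. Under $\sigma$, the gain at any bottom infoset, including a leaf infoset, is thus at most $4\lambda/5+\tau\le\lambda$.

Each $\phi_I$ is interior to $[0,2]$. Optimality in $\phi_I$ gives
$$\Big|\frac1{\mu(I)}\sum_{h\in I}\mu(h)\psi_{I_2(h)}v^{\xi,\zeta}(h)-\bar V(I)\Big|\le\lambda .$$
Hence $|V^\sigma(I)-\bar V(I)|\le2\lambda$. It follows that player 1's best-response value at $I$ is at most $\bar V(I)+3\lambda$.

**Step 3: the trunk.** Proposition 3.3 and (2) give $\Gamma_K(o\mid z_t)\ge-\lambda r/2$. With Lemma A.1(b), the proposition also gives $\mathbb E_tN(o\mid z_t)\le6r$. Apply Lemma A.2 at $o$ and Lemma A.3 at any $z''$ with $N(z''\mid o)\le r$. Subtracting yields
$$\mathbb E_t[\Lambda_t(z'')-\Lambda_t(o)]\le\frac{\lambda r}{16}+\frac{\lambda r}2+\frac{6\lambda r}{250}+\gamma\le\lambda r.\tag{7}$$

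Consider a deviation starting at a trunk infoset $I$ of player 1, and write $P=P^o(I)\ge\pi\ge r$. Imposing the floor $\eta$ on the deviation changes its conditional payoff by at most $HA\eta=\varepsilon/8$. Call its resulting trunk part $x'$.

The strategies $x'$ and $x^o$ differ only at and below $I$, so $D_1(x',x^o\mid y^o)\le P$. Therefore (7) applies to $z''=(x'',y^o)$, where
$$x''=x^o+\tfrac rP(x'-x^o).$$

By (1) and (6),
$$\left|\frac{y_{t,h}}{y^o_h}\,g^1_h-\mathbf V^{z_t}(I_1(h))\right|\le\tfrac32\tau+(K+1)\lambda\le(K+2)\lambda .$$
Also, $\sum_hc_hy^o_h|x''_h-x^o_h|\le2r$. Substituting into (7) and dividing by $r$ gives
$$\frac1P\sum_hc_hy^o_h(x'_h-x^o_h)\,\bar V(I_1(h))\le(2K+5)\lambda .$$

The left side is the conditional gain of the deviation when leaves are evaluated by $\bar V$. By Step 2, using the true continuation values instead, with any deviation in the bottom, adds at most $5\lambda$. The total gain is at most
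$$(2K+10)\lambda+\frac\varepsilon8\le\frac{27}{32}\varepsilon+\frac\varepsilon8<\varepsilon.\qquad∎$$

### A.4 Proof of Theorem 2

Assume $\kappa\le1/7$. The two games differ in a sign $w^*$. Chance draws a pair of types, with probabilities proportional to the weights below. Each player learns only their own type, and all actions are hidden.

| Player 1 | Player 2 | Weight | Payoff |
|---|---|---|---|
| Idle | Setter | $1$ | $0$ |
| Matcher | Setter | $\kappa$ | $as$ |
| Relay | Setter | $\kappa$ | $rs-\frac12\lvert r\rvert$ |
| Matcher | Detector | $\kappa^2$ | $da+\frac52\lvert d\rvert$ |
| Relay | Detector | $\kappa^2$ | $-3dr$ |
| Guesser | Detector | $\kappa^3$ | $ww^*(1-\lvert d\rvert)$ |

In the trunk, the Matcher picks $a\in\{\pm1\}$ and the Guesser picks $w\in\{\pm1\}$. In the bottom, the Setter picks $s\in\{\pm1\}$, the Relay picks $r\in\{-1,0,1\}$, and the Detector picks $d\in\{-1,0,1\}$. Adding 3 and dividing by 7 puts the payoffs in $[0,1]$. Bars denote the means of mixed actions.

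**Part 1.** Given a trunk profile, take $s=-1$ if $\bar a\ge0$, and $s=1$ otherwise. Take $r=d=s$. Let $\mathbf V$ report the exact values of this extension. They do not depend on $w^*$, because $|d|=1$.

Before rescaling, the Relay's weighted payoff is $\kappa/2-3\kappa^2>0$. Its other actions give at most zero. The Detector's weighted cost is $\kappa^2(\frac52-|3s-\bar a|)\le-\kappa^2/2$. Its other actions cost at least $-\kappa^3$. Both therefore play optimally.

The Setter faces the Idle type except with probability at most $2\kappa$. Its gain after rescaling is at most $4\kappa/7$. This proves part 1.

**Part 2.** Suppose that no $\varepsilon_0$ works. Then there is a sequence with $\kappa,\varepsilon\to0$ along which some trunk profile has $\varepsilon$-sequential extensions for both signs $w^*$. Pass to a subsequence along which both extensions converge.

In either limit, the Matcher and the Relay best respond to the Setter alone. The Detector minimizes $d(\bar a-3\bar r)+\frac52|d|$.

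If $\bar s>0$, then $\bar a=1$ and $\bar r\in[0,1]$. The case $\bar s<0$ is symmetric. If $\bar s=0$, then $\bar r=0$. In all cases $|\bar a-3\bar r|\le2$, so the Detector surely plays $d=0$.

The Guesser must then surely play $w^*$. But the Guesser's strategy belongs to the common trunk profile, so this cannot hold for both signs. ∎

### A.5 Proof of Theorem 3

In Example 3.5, player 1 knows the history, and player 2 knows only the public state. A public state contains at most the rare history and two common histories, one for each $b$. It is enough to specify the values of histories, since player 2's infoset value is their weighted average.

**Step 1: the value function.** We distinguish three kinds of public states.

*(i) Before $b$ is chosen.* Consider the following profile, used on every route. The common type plays $b=1$ with probability $s^*$. The rare type plays arbitrarily. Player 2 announces $s^*$ and chooses $d=0$. In the lottery, player 2's sign has the mean $\bar\chi$ that solves
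$$\frac{(1-\kappa)\bar\chi}{2M}+\kappa(1-\nu)(1-2s^*)=0 .$$
Our choice of $\kappa$ ensures that $|\bar\chi|\le1$.

This profile is an equilibrium for every distribution over the two types:

- The equation makes the common type indifferent between the two bits.
- The rare type receives zero on every route.
- Player 2 is indifferent between the signs, since $b$ has mean $s^*$.
- Announcing $s\ne s^*$ increases the quadratic cost against the common type by at least $(1-\nu)/M^2$. It saves at most $\nu\le(1-\nu)/M^2$ against that type, and nothing against the rare type.

The rare type has value 0, and the common type has value within $\kappa$ of $\frac12$. We report 0 and $\frac12$, or their weighted average at the root. These answers depend on neither secret.

*(ii) Inside the lottery, after $k$ bits of $e$.* Each value is within $2^{k-m}$ of $\frac12$. It is exactly $\frac12$ if the bits disagree with $s^*$. Call the query a *hit* if $k\ge m/2$ and the bits agree with $s^*$. On a hit we report exact equilibrium values. Otherwise we report $\frac12$.

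*(iii) After $b$ is chosen, outside the lottery.* Only player 2 has decisions left. Let $G_\bot$ be the variant in which neither $e$ nor $s$ ever counts as equal to $s^*$. Fix an optimal pure plan for player 2 in the queried subgame of $G_\bot$. Together with the bits already announced, it determines one number $s^\circ$, independently of $s^*$.

Call the query a *hit* if $s^\circ=s^*$, and report exact equilibrium values in that case. Otherwise, report the plan's values in $G_\bot$.

Outside the lottery, the only effect of $s=s^*$ is to turn $d=1$ into $d=0$, which cannot lower player 2's optimal cost. So if there is no hit, the plan remains optimal in the true game once its lottery signs are chosen optimally. The lottery changes the values by at most $1/M$.

This value function has error at most $2^{-m/2}$. It is exact at terminal states, so payoff queries are a special case of value queries. We break ties in a fixed way in each subgame. Then:

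- For fixed $w^*$, every query has a default answer. It is returned for all but a $2^{-m/2}$ fraction of the numbers $s^*$.
- For fixed $s^*$, every query has a default answer. It is returned unless the public state includes the complete route $w^*$.

**Step 2: the agent misses both secrets.** Draw the secrets uniformly and independently. Let $Q=2^{m/2}/100$. A run of the agent coincides with its run on default answers unless some query of the default run has a non-default answer.

Let $p$ be the probability that the agent announces $w^*$ when it is rare. By the second property, $\mathbb E\,p\le(Q+1)/M\le10^{-4}$. Thus $p>0.1$ for at most a $10^{-3}$ fraction of the secrets.

Let $\theta$ be the probability that the agent plays $b=1$ when it is common and the route is $w^*$. Let $\theta^\circ$ be the same probability under the default answers of the first property. It does not depend on $s^*$, and
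$$\mathbb E|\theta-\theta^\circ|\le Q\,2^{-m/2}=0.01 .$$
Thus $|\theta-\theta^\circ|>0.1$ for at most a $0.1$ fraction of the secrets. Also, $|\theta^\circ-s^*|<0.35$ for at most a $0.7+1/M$ fraction.

The three fractions sum to less than one. We can therefore fix secrets for which
$$p\le0.1,\qquad|\theta-s^*|\ge\tfrac14 .$$

**Step 3: no strategy of player 2 completes the agent's.** Suppose that the agent's strategy is part of a $\frac1{50}$-sequential equilibrium. Consider player 2's infosets in stages 5 and 6 on the route $w^*$.

Player 2's own probabilities cancel from these beliefs, so consistency forces Bayes' rule. The common histories have total counterfactual probability at least $(1-M^{-5})\kappa\nu/M$. The rare history has at most $M^{-5}$. Hence the belief in the rare type is at most $16/M$.

At the start of stage 5, the probability of reaching stage 6 is therefore below $10^{-4}$. The expected quadratic cost of announcing $s$ is $(s-\theta)^2+\theta(1-\theta)$. Replacing $s^*$ by the grid point nearest to $\theta$ saves at least
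$$(1-10^{-4})\left(\tfrac1{16}-M^{-2}\right)-10^{-4}>\tfrac1{17}.$$
Player 2 can make this replacement while keeping all other announcements unchanged. So $s^*$ is announced with probability at most $17/50$.

In stage 6 after $s\ne s^*$, the action $d=0$ costs at least $1-16/M$, while $d=1$ costs at most $16/M$. So $d=1$ has probability at least $0.97$.

By announcing $w^*$, the rare type would therefore earn at least $0.66\cdot0.97>0.6$. Under the agent's strategy, it earns at most $p\le0.1$. It can gain more than $\frac12$ at its first decision, which is a contradiction. ∎
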